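\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lam}{\boldsymbol{\lambda}}
\newcommand{\Mu}{\boldsymbol{\mu}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title[A homotopy with polylogarithmically many steps]{A homotopy with polylogarithmically many steps for multiparameter eigenvalue problems}
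\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a randomized homotopy method for multiparameter eigenvalue problems (MEPs) whose number of steps is polylogarithmic in the sizes of the matrices. Take any $k$-parameter problem, singular or not, with matrices of size at most $n$ and nonconstant determinants. After $O\bigl(k^7\delta^{-1}\log^4(kn/\eps\delta)\bigr)$ Newton steps the method returns, with probability $1-\delta$, a point within $\eps$ of each of the $k$ determinantal hypersurfaces. Each cluster of isolated eigenvalues is reached with probability equal to its share of the B\'ezout number, up to $\delta$. These steps follow a preprocessing of each equation on its own, which takes polynomial time for fixed $k$. In particular, $k$ processors holding one equation each can find such a point by exchanging $\poly(k,\log(n/\eps),1/\delta)$ bits. In two cases the preprocessing is unnecessary. For every MEP of bandwidth $b$, an eigenpair with backward error $\eps$ is found with probability $1-\delta$ in $n\cdot\poly(k,b,\log(n/\eps),1/\delta)$ operations. For Gaussian MEPs, $\poly(k,\log(n/\eps),1/\delta)$ evaluations of the determinants and their gradients suffice. Eigenvalues are taken in projective space, and arithmetic is exact.
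\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) consists of $k\ge2$ equations
\begin{equation}\label{eq:mep}
H_i(\Lam)\xv_i=0,\qquad H_i(\Lam)\coloneqq A_{i0}-\lambda_1A_{i1}-\dots-\lambda_kA_{ik},\qquad i=1,\dots,k,
\end{equation}
with $A_{ij}\in\C^{n_i\times n_i}$, to be solved for $\Lam\in\C^k$ and nonzero $\xv_i\in\C^{n_i}$ \cite{Atkinson}. However large the matrices are, the equations interact only through the $k$ numbers $\lambda_1,\dots,\lambda_k$.

The fiber product homotopy of Rodriguez, Du, You, and Lim \cite{RDYL} is built on this fact. Its start system is prepared from each equation separately, and only $k(k-1)$ linear equations are then deformed, whatever the value of $n\coloneqq\max_in_i$. In the experiments of \cite{RDYL} with $k=3$, the average number of Newton iterations per path rises only from $386$ to $418$ as $n$ goes from $10$ to $30$. No bound on this number is proved there. This suggests a question: once each equation has been prepared on its own, how does the effort of \emph{coupling} the equations grow with $n$? We show that, for a suitable homotopy, it grows at most polylogarithmically, for every input.

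We first say what is computed. Let $\Sp$ be the unit sphere of $\C^{k+1}$. We represent points of $\PP^k$ by vectors $z\in\Sp$, identify $\Lam$ with $[1:\Lam]$, and let $\dist$ be the sine of the angle between two points. Put
\[
\Hh_i(z)\coloneqq z_0A_{i0}-z_1A_{i1}-\dots-z_kA_{ik},\qquad \|H_i\|\coloneqq\max_{z\in\Sp}\|\Hh_i(z)\|.
\]
As in \cite{RDYL}, the MEP has \emph{intrinsic dimension} $(d_1,\dots,d_k)$ if $\det H_i(\Lam)$ has degree $d_i\ge1$. Its homogenization of degree $d_i$ defines a hypersurface $Z_i\subseteq\PP^k$. We use two sets of approximate eigenvalues:
\begin{align*}
E_\eps&\coloneqq\{z:\dist(z,Z_i)\le\eps,\ i=1,\dots,k\},\\
\Sigma_\eps&\coloneqq\{z:\smin(\Hh_i(z))\le\eps\|H_i\|,\ i=1,\dots,k\}.
\end{align*}
The first is the natural one for the fiber product formulation: each equation is solved exactly, with its own copy of the eigenvalue, and all copies lie within $\eps$ of $z$. The second is the pseudospectrum, which measures backward error. We have $E_\eps\subseteq\Sigma_\eps$.

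\begin{definition}\label{def:faithful}
Let $f_1,\dots,f_k$ be forms of degrees $d_1,\dots,d_k$, let $N\coloneqq d_1\cdots d_k$, and let $Y\subseteq\PP^k$ be a closed semialgebraic set containing their common zeros. If $U$ is a union of connected components of $Y$ that contains finitely many common zeros, let $\mult(U)$ be their number, counted with multiplicity. A list of $N$ points of $Y$ is \emph{faithful for $Y$} if every such $U$ contains exactly $\mult(U)$ of its entries. A random point \emph{samples $Y$ up to $\delta$} if it lies in $Y$ with probability at least $1-\delta$, and lies in every such $U$ with a probability that is within $\delta$ of $\mult(U)/N$.
\end{definition}

If the eigenvalues are isolated and $\eps$ is small enough, a faithful list for $E_\eps$ approximates all of them, and sampling $E_\eps$ amounts to picking one uniformly at random.

We measure cost in three ways.
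\begin{itemize}
\item \emph{Newton steps.} A step is one iteration of Newton's method on $k$ polynomials in $\Lam$, the $i$th of which is supplied by the $i$th equation.
\item \emph{Communication.} This is the number of bits exchanged when $H_1,\dots,H_k$ are held by different processors.
\item \emph{Operations.} These are exact arithmetic operations, square roots, comparisons, and draws of Gaussian or uniform random numbers.
\end{itemize}
Throughout, $0<\eps,\delta\le1/2$ and $L\coloneqq\log(kn/\eps\delta)$, and the constants in $O(\cdot)$ are absolute. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider any MEP of intrinsic dimension $(d_1,\dots,d_k)$ with $N=d_1\cdots d_k\ge2$. There is a random homotopy with $N$ paths, whose $i$th equation is constructed from $H_i$ and the numbers $k,n,\eps,\delta$ alone, with the following properties.
\begin{enumerate}[\upshape (i)]
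\item Tracking one random path with $O(k^7L^4/\delta)$ Newton steps gives a point that samples $E_\eps$ up to $\delta$.
\item With probability at least $1-\delta$, tracking all paths with $O(Nk^8L^5/\delta)$ Newton steps in total gives a faithful list for $E_\eps$.
\item If the equations are held by $k$ different processors, then \textup{(i)} can be carried out with $O(k^{11}L^5/\delta)$ bits of communication.
\end{enumerate}
For fixed $k$, the construction of each equation takes $\poly(n,L)$ operations.
\end{theorem}

No condition number appears, and all probabilities refer to the algorithm's own randomness. The problem may be dimension-deficient ($d_i<n_i$), the determinants may have repeated factors, and the eigenvalues need not be isolated. The proof uses only the hypersurfaces $Z_i$, so the step and communication bounds hold for any $k$ hypersurfaces of degree at most $n$ in $\PP^k$.

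Theorem~\ref{thm:main} does not claim that the total arithmetic cost is small, since its auxiliary polynomials can have $\binom{n+k}{k}$ coefficients. For two important classes we never need to write them down. The first includes finite difference discretizations of multiparameter Sturm--Liouville problems with separated boundary conditions, such as Mathieu's system.

\begin{theorem}\label{thm:band}
Suppose that $n\ge2$, that no $H_i$ is zero, and that the nonzero entries of all $A_{ij}$ lie within distance $b\ge1$ of the diagonal. In $n\cdot\poly(k,b,L,1/\delta)$ operations one can compute unit vectors $z,\xv_1,\dots,\xv_k$ such that $\|\Hh_i(z)\xv_i\|\le\eps\|H_i\|$ for all $i$ with probability at least $1-\delta$. Moreover $z$ samples $\Sigma_\eps$ up to $\delta$, with respect to the forms $\det\Hh_i$ of degrees $n_i$.
\end{theorem}

For fixed $k,b,\delta$ this is, up to logarithmic factors, the cost of writing down the eigenvector. The second class is a standard source of test problems.

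\begin{theorem}\label{thm:gauss}
Let $n\ge2$ and let all entries of the $A_{ij}$ be independent standard complex Gaussians. There is an algorithm that, for a set of inputs of probability at least $1-\delta$, samples $E_\eps$ up to $\delta$. It uses $O(k^7L^4/\delta)$ evaluations of each $\det\Hh_i$ and its gradient, and $O(n)+\poly(k,L,1/\delta)$ further operations.
\end{theorem}

We compare these results with three lines of earlier work.
\begin{enumerate}[\upshape (i)]
\item The \emph{Delta method} \cite{Atkinson} works with matrices of size $n_1\cdots n_k$. The homotopy methods of \cite{DYY,RDYL}, their recent rectangular counterpart \cite{PV}, and the contour method of \cite{GT} avoid these matrices. We know of no bound on the number of steps of any of these homotopies.
\item The \emph{complexity theory of homotopy methods} bounds the number of steps by the condition length of a path \cite{Shub} and then averages over inputs; see \cite{BP} for polynomial systems and \cite{ABBCS} for the one-parameter eigenvalue problem. The closest results to ours concern the rigid paths of Lairez \cite{Lairez}, developed for structured systems in \cite{BCL,JLR}. Rigid paths also treat each hypersurface separately. The resulting bounds are polynomial in the degrees and hold for random or randomly rotated inputs. Beltr\'an and Shub \cite{BS} proved that paths exist whose length is polynomial in the dimension and the degrees and logarithmic in the condition number, but their paths are built from the solution.
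\item In \emph{communication complexity}, finding an approximate Brouwer fixed point requires exponentially many bits in the dimension \cite{BR,GKP}. Theorem~\ref{thm:main}(iii) shows that B\'ezout's theorem behaves quite differently. Example~\ref{eg:disj} shows that one cannot also prescribe where the eigenvalue should lie.
\end{enumerate}

The method rests on two observations. First, suppose that one equation of degree $D$ is deformed along a straight line while the others, of degree $O(D)$, are kept fixed. Then there are only $O(k)$ branch points per path, however large $D$ is. A typical path is therefore analytic in a strip, in the logarithm of the path parameter, whose width does not depend on $D$. The strip can still be long, because the ratio of two forms of degree $D$ may vary over a range exponential in $D$. Second, every form has an approximate square root in the sense of size. This lets us start from a product of linear forms and merge factors in pairs, so that in each merge the old and new equations have nearly the same size everywhere. We call the result the \emph{merge homotopy}.

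Several ingredients are classical. Product start systems \cite{MSW} and random phases \cite{SW} are standard, and the merging pattern is that of divide-and-conquer eigensolvers \cite{Cuppen}. Counting critical points to find a sector in which a path is analytic goes back, for one polynomial in one variable, to Smale \cite{Smale}; see also \cite{KMS}. Our approximate square roots come from Demailly's use \cite{Demailly} of the Ohsawa--Takegoshi theorem and from weighted Fekete points \cite{Siciak}.

Section~\ref{sec:towers} defines the data, called a tower, that each equation must supply. Sections~\ref{sec:homotopy}--\ref{sec:continue} construct and analyze the homotopy for arbitrary towers. Sections~\ref{sec:general}--\ref{sec:gauss} construct towers and deduce the three theorems.

\section{Towers of kernels}\label{sec:towers}

A \emph{kernel} of degree $D$ is a function $K=|P_1|^2+\dots+|P_\nu|^2$, where the $P_a$ are forms of degree $D$ on $\C^{k+1}$. Its \emph{Gaussian form} is $g=\sum_a\xi_aP_a$, with independent standard complex Gaussians $\xi_a$. The covariance
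\[
K(z,w)\coloneqq\E\,g(z)\overline{g(w)}=\sum\nolimits_aP_a(z)\overline{P_a(w)}
\]
is determined by $K(z)=K(z,z)$, and hence so is the law of $g$. We may take the $P_a$ linearly independent, so that $\nu\le(D+1)^k$. The Cauchy--Schwarz and Markov inequalities then give, for $M>0$,
\begin{equation}\label{eq:sup}
\Pr\bigl(|g|^2\le MK\text{ everywhere}\bigr)\ge1-(D+1)^k/M.
\end{equation}

\begin{definition}\label{def:regular}
Let $B\ge2$. A kernel $K$ of degree $D\ge1$ is \emph{$B$-regular} if it is positive on $\Sp$ and
\begin{enumerate}[\upshape (a)]
\item $K(w)\le BK(z)$ whenever $z\in\Sp$, $w\in\C^{k+1}$, and $\|w-z\|\le1/B$;
\item $K(z)=K^\flat(z)+\|z\|^2K^\sharp(z)$ for some kernels $K^\flat,K^\sharp$ of degrees $D,D-1$ with $K^\sharp\ge K/B$ on $\Sp$.
\end{enumerate}
\end{definition}

Condition (b) ensures that derivatives remain random after the value is known.

\begin{lemma}\label{lem:jet}
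Let $g$ be the Gaussian form of a $B$-regular kernel $K$, and let $z,w\in\Sp$ be orthogonal. Then $a=g(z)/\sqrt{K(z)}$ is a standard complex Gaussian, and $\nabla g(z)w/\sqrt{K(z)}$ can be realized as $X+X'$, where $X'$ is a complex Gaussian of variance at least $1/B$ that is independent of $(a,X)$.
\end{lemma}
\begin{proof}
Realize $g$ as $g(y)=g^\flat(y)+\sum_{j=0}^ky_jg_j(y)$, with independent Gaussian forms $g^\flat$ of $K^\flat$ and $g_0,\dots,g_k$ of $K^\sharp$. Since $w\perp z$, the forms $g_z=\sum_jz_jg_j$ and $g_w=\sum_jw_jg_j$ are independent. We have
\[
g(z)=g^\flat(z)+g_z(z),\qquad \nabla g(z)w=\nabla g^\flat(z)w+\nabla g_z(z)w+g_w(z),
\]
and $g_w(z)$ has variance $K^\sharp(z)$.
\end{proof}

For $r\ge0$, let $\Pi_r$ be the partition of $\{1,\dots,d\}$ into consecutive intervals of length $2^r$, the last one possibly shorter. These intervals are the \emph{blocks}. There are fewer than $2d$ of them, and $\{1,\dots,d\}$ is the \emph{top} block. A block $v$ that first appears in $\Pi_r$, $r\ge1$, is the union of two blocks $v^-,v^+\in\Pi_{r-1}$, and $2^{r-1}<|v|\le2^r$.

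\begin{definition}\label{def:tower}
A \emph{$B$-tower} of degree $d$ assigns to each block $v$ a $B$-regular kernel $K_v$ of degree $|v|$ such that
\begin{equation}\label{eq:ratio}
B^{-1}K_{v^-}K_{v^+}\le K_v\le BK_{v^-}K_{v^+}\qquad\text{whenever }|v|>1.
\end{equation}
Let $f$ be a form of degree $d$ and $Y\subseteq\PP^k$ a closed semialgebraic set. The tower is \emph{adapted to $(f,Y)$} if its top kernel $K$ satisfies $|f|^2\le BK$ everywhere and $K\le B|f|^2$ outside $Y$.
\end{definition}

All these conditions persist when $B$ is increased. Our bounds will depend on $B$ only through $\log B$.

\section{Merge homotopy method}\label{sec:homotopy}

In Sections~\ref{sec:homotopy}--\ref{sec:continue} we fix forms $f_i$ of degrees $1\le d_i\le d$ with $N=d_1\cdots d_k\ge2$, and $B$-towers adapted to $(f_i,Y_i)$, $i=1,\dots,k$. Put $Y\coloneqq Y_1\cap\dots\cap Y_k$ and
\[
\Lambda\coloneqq\log B+k\log(kd)+\log\frac1\delta,\qquad
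\tau\coloneqq\frac{\delta^2}{300k^2(d+1)^kB},\qquad
M\coloneqq\frac{64kdB^2}{\tau}.
\]
Note that $\log M=O(\Lambda)$. In the $i$th tower, replace the top kernel $K$ by $|f_i|^2+\tau K$. The new kernel lies between $\tau K$ and $2BK$, so the result is an $M$-tower, which we denote by $(K_{i,v})_v$. Let $g_{i,v}$ be independent Gaussian forms of the kernels $K_{i,v}$.

\subsection{Start system}
The start system is
\[
g_{i,\{1\}}\,g_{i,\{2\}}\cdots g_{i,\{d_i\}}=0,\qquad i=1,\dots,k.
\]
Each of its $N$ solutions is found by choosing one linear factor from every equation and solving a $k\times k$ linear system.

\subsection{Target system}
The target system consists of the $k$ forms attached to the top blocks. Our kernels are positive, so their linear systems have no base points. By Bertini's theorem the target system almost surely has $N$ simple zeros.

\begin{lemma}\label{lem:target}
With probability at least $1-\delta/8$, the zeros of the target system form a faithful list for $Y$.
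\end{lemma}
\begin{proof}
The $i$th form can be written $\xi_if_i+\sqrt\tau\,G_i$, where $G_i$ is the Gaussian form of the original top kernel $K$. By \eqref{eq:sup}, with probability at least $1-\delta/8$ we have, for all $i$,
\[
|\xi_i|^2\ge\frac{\delta}{16k},\qquad|G_i|^2\le\frac{16k(d+1)^k}{\delta}K.
\]
Then $\sqrt\tau\,|G_i|<|\xi_if_i|$ outside $Y_i$. Hence for $0\le\theta\le1$, the section $(\xi_if_i+\theta\sqrt\tau\,G_i)_i$ of $\bigoplus_i\mathcal{O}(d_i)$ vanishes only in $Y$. Let $U$ be a union of components of $Y$, and take a neighborhood of $U$ whose closure meets $Y$ only in $U$. The total index of the zeros in this neighborhood does not depend on $\theta$. When these zeros are finite in number, the index is the sum of their multiplicities.
\end{proof}

\subsection{Merge homotopy}
The homotopy runs through the stages $(r,i)$, $1\le r\le\lceil\log_2d\rceil$, $1\le i\le k$, in lexicographic order. There are $m\coloneqq k\lceil\log_2d\rceil$ stages. Stage $(r,i)$ changes only the $i$th equation, from $\prod_{v\in\Pi_{r-1}}g_{i,v}$ to $\prod_{v\in\Pi_r}g_{i,v}$. It does so by deforming each product $g_{i,v^-}g_{i,v^+}$ along a straight line into $g_{i,v}$.

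A solution is labeled by the factor of each equation on which it lies. During a stage it either stays fixed or follows an \emph{elementary homotopy} $F(z,t)=0$, $0\le t\le1$, where
\begin{equation}\label{eq:elem}
F_i=(1-t)\,g_{i,v^-}g_{i,v^+}+t\,g_{i,v},\qquad F_j=g_{j,v_j}\quad(j\ne i).
\end{equation}
There are at most $kN\le M$ elementary homotopies. The order of the stages guarantees that
\begin{equation}\label{eq:balance}
|v_j|\le2^r<2|v|\qquad(j\ne i).
\end{equation}

Fix an elementary homotopy and put $\ell\coloneqq\prod_{j\ne i}|v_j|$. By Bertini's theorem, the following hold almost surely. The equations $F_j=0$, $j\ne i$, define a smooth curve $\mathcal{C}$ of degree $\ell$. It meets any prescribed hyperplane in finitely many points. The zeros of $g_{i,v^-}$, $g_{i,v^+}$, and $g_{i,v}$ on $\mathcal{C}$ are simple and distinct. Thus
\[
\varphi\coloneqq-g_{i,v^-}g_{i,v^+}/g_{i,v}\colon\mathcal{C}\to\PP^1
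\]
has degree $\ell|v|$ and is unramified over $0$ and $\infty$. The solutions of \eqref{eq:elem} are the points where $\varphi=t/(1-t)$.

The law of $g_{i,v}$ is invariant under multiplication by unit complex numbers, so almost surely $\varphi$ has no critical value in $(0,\infty)$. The solutions then form $\ell|v|$ disjoint arcs, which we call \emph{segments}. Joining segments from successive stages gives $N$ \emph{paths}, which match the start solutions bijectively with the zeros of the target system. Each path has at most $m$ segments, and each segment belongs to exactly one path.

\section{Conditioning of the merge homotopy}\label{sec:condition}

We need two estimates. The first is crude but holds on all paths, and only its logarithm will enter the step count. The second holds on most paths and determines the step size.

\subsection{Newton's method along the paths}
For an elementary homotopy \eqref{eq:elem}, write $K_j=K_{j,v_j}$ for $j\ne i$ and $K_i=K_{i,v}$. For $z\in\Sp$ put $a_j(z,t)\coloneqq F_j(z,t)/\sqrt{K_j(z)}$. The \emph{residual} of a point of $\PP^k$ is $\res\coloneqq\max_j|a_j|$. Let $\mathcal{N}_t$ be the Newton map of $F(1,\cdot\,,t)$ on $\C^k$.

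\begin{proposition}\label{prop:newton}
There is $R\ge M$ with $\log R=O(k\Lambda)$ such that, with probability at least $1-\delta/4$, the following hold for every elementary homotopy and every $t\in[0,1]$.
\begin{enumerate}[\upshape (a)]
\item Every solution is a finite point $\Lam=\Lam(t)$, with $\|\Lam\|\le R$ and $\|d\Lam/dt\|\le R$.
\item If $\Lam$ is a solution and $\|\Mu-\Lam\|\le1/R$, then
\[
\|\mathcal{N}_t(\Mu)-\Lam\|\le R\|\Mu-\Lam\|^2,\qquad\res(\Mu)\le R\|\Mu-\Lam\|,
\]
and the Jacobian at $\Mu$, with rows scaled to unit length, has an inverse of norm at most $R$.
\item If $\Mu\in\C^k$ and $\res(\Mu)\le1/R$, then there is a solution within $R\res(\Mu)$ of $\Mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
The letter $c$ denotes absolute constants that may change from line to line. Let $J(z,t)$ be the $k\times k$ matrix whose $j$th row is the restriction of $\nabla F_j(z,t)/\sqrt{K_j(z)}$ to $z^\perp$, and put
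\[
\omega(z,t)\coloneqq\max\bigl\{\res(z),\ \min\{\smin(J),|z_0|\}\bigr\}.
\]
We first show that $\omega\ge M^{-ck}$ everywhere.

\emph{Step 1: Stability.} By \eqref{eq:sup}, outside an event of probability $\delta/16$, all our forms satisfy $|g_{j,v}|^2\le MK_{j,v}$. Definition~\ref{def:regular}(a) and \eqref{eq:ratio} then give
\begin{equation}\label{eq:bounded}
|F_j(w,t)|,\ |\partial_tF_j(w,t)|\le M^3\sqrt{K_j(z)}\qquad(z\in\Sp,\ \|w-z\|\le1/M).
\end{equation}
Also $1/M\le K_j(z')/K_j(z)\le M$ for unit vectors with $\|z'-z\|\le1/M$. Let $\rho\le M^{-2}$. By Cauchy's estimates, if one of $\res$, $\smin(J)$, $|z_0|$ is at most $\rho$ at $(z,t)$, then it is at most $M^c\rho$ at every $(z',t')$ with $\dist(z,z')\le2\rho$ and $|t-t'|\le\rho$.

\emph{Step 2: One point.} The probabilities in this step are unconditional. Fix $(z,t)$ and a unit vector $w\perp z$, and write $\dot a_j\coloneqq\nabla F_j(z,t)w/\sqrt{K_j(z)}$. A complex Gaussian of variance $\sigma^2$ lies in a given disc of radius $\rho$ with probability at most $\rho^2/\sigma^2$. So for $j\ne i$, Lemma~\ref{lem:jet} gives
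\begin{equation}\label{eq:smallball}
\Pr(|a_j|\le\rho)\le\rho^2,\qquad\Pr(|a_j|\le\rho,\ |\dot a_j|\le\rho)\le M\rho^4.
\end{equation}
For $j=i$ and $t>0$, conditioning on $g_{i,v^\pm}$ gives the same bounds with $\rho/t$ in place of $\rho$ on the right.

For $j=i$ and $t=0$, let $a^\pm,\dot a^\pm$ be the normalized values and derivatives of $g_{i,v^\pm}$. Then $a_i=\kappa a^-a^+$ and $\dot a_i=\kappa(a^+\dot a^-+a^-\dot a^+)$, where $\kappa\ge M^{-1/2}$ by \eqref{eq:ratio}. Put $A\coloneqq|a^-a^+|$, so that $\E A^{-3/2}=\Gamma(1/4)^2$. By Lemma~\ref{lem:jet}, conditionally on $a^\pm$, the sum $a^+\dot a^-+a^-\dot a^+$ has an independent Gaussian summand of variance at least $A/M$. With $\rho'=\sqrt M\rho$, the two probabilities in \eqref{eq:smallball} are therefore at most
\[
\Pr(A\le\rho')\le M^c\rho^{3/2}\qquad\text{and}\qquad
\E\bigl[\mathbf{1}_{A\le\rho'}\,M\rho'^2/A\bigr]\le M\rho'^{5/2}\,\E A^{-3/2}\le M^c\rho^{5/2}.
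\]

If $\smin(J)\le\rho$, then some row, say the $l$th, is within $\sqrt k\rho$ of the span of the others. Choose a unit vector $w\perp z$ annihilated by the other rows, as a measurable function of those rows. Then $|\dot a_l|\le\sqrt k\rho$, and $w$ is independent of the $l$th equation. Summing over $l$ and using the independence of the equations, we obtain for $\rho\le1$
\[
\begin{array}{c|c|c}
&\Pr(\res\le\rho)&\Pr(\res\le\rho,\ \smin(J)\le\rho)\\ \hline
t=0&\le M^c\rho^{2k-1/2}&\le M^c\rho^{2k+1/2}\\
t>0&\le t^{-2}\rho^{2k}&\le M^ct^{-4}\rho^{2k+2}.
\end{array}
\]

\emph{Step 3: All points.} The space $\PP^k$ has a $\rho$-net of size $(c/\rho)^{2k}$, and the hyperplane $z_0=0$ has one of size $(c/\rho)^{2k-2}$. Suppose that the bounds of Step~1 hold and $\omega(z,0)\le\rho$ for some $z$. Then either $\res$ and $\smin(J)$ are at most $M^c\rho$ at a point of the first net, or $\res\le M^c\rho$ at a point of the second. By Step~2 this has probability at most $M^{ck}\rho^{1/2}$.

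We sum over the elementary homotopies and take $\rho_0=M^{-c_0k}$ with $c_0$ large. Outside a further event of probability $\delta/16$, we get $\omega(z,0)>\rho_0$ for all $z$. By Step~1 there is $\rho_1=M^{-c}\rho_0$ such that $\omega(z,t)>\rho_1$ for all $z$ and all $t\le\rho_1$.

For $t\in[\rho_1,1]$, take the products of the two nets with a $\rho$-net of $[\rho_1,1]$. The same argument bounds the probability that $\omega\le\rho$ somewhere by $M^{ck}\rho_1^{-4}\rho$. Hence there is $\rho_2=M^{-c_2k}\le\rho_1$ such that, outside a third event of probability $\delta/16$, we have $\omega>\rho_2$ everywhere for every elementary homotopy.

\emph{Step 4: Affine coordinates.} Let $z\in\Sp$ have $\res(z)\le\rho_2^3$. Then $|z_0|>\rho_2$ and $\smin(J)>\rho_2$. Write $z=z_0(1,\Mu_*)$, so that $\|\Mu_*\|\le1/\rho_2$, and put
\[
\Phi_j(\Mu)\coloneqq F_j\bigl(z_0(1,\Mu),t\bigr)/\sqrt{K_j(z)}.
\]
This rescales each equation by a constant, so the Newton map of $\Phi$ is $\mathcal{N}_t$. By \eqref{eq:bounded}, $|\Phi_j|$ and $|\partial_t\Phi_j|$ are at most $M^3$ on the ball of radius $1/M$ about $\Mu_*$. For a unit vector $y\in\C^k$, the component of $(0,y)$ orthogonal to $z$ has length at least $|z_0|$. By Euler's identity, its component along $z$ contributes at most $\sqrt k\,d\rho_2^3$ to the normalized derivative. Thus
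\[
\smin\bigl(\nabla\Phi(\Mu_*)\bigr)\ge\rho_2\bigl(\rho_2^2-\sqrt k\,d\rho_2^3\bigr)\ge\rho_2^3/2.
\]
Cauchy's estimates bound the first and second derivatives of $\Phi$ by $M^c$ on the ball of radius $1/(2M)$. Take $R=\rho_2^{-c}$ with $c$ large. Then (a) follows by implicit differentiation, (b) from Taylor's formula and Step~1, and (c) from the Newton--Kantorovich theorem.
\end{proof}

\subsection{Branch points near the paths}
We parametrize a segment as $\gamma\colon\mathbb{R}\to\mathcal{C}$ with $\varphi(\gamma(s))=e^s$, that is, $t=e^s/(1+e^s)$. Call a point of $\mathcal{C}$ \emph{special} if it is a ramification point of $\varphi$ or lies on one of the $2k+1$ hyperplanes
\[
z_0=0,\qquad z_j=0,\qquad z_j=z_0\qquad(j=1,\dots,k).
\]

\begin{definition}
Let $0<\alpha\le1$. A segment is \emph{$\alpha$-good} if it extends to a holomorphic map from the strip $|\operatorname{Im}s|<\alpha$ to $\mathcal{C}$ that avoids the special points. A path is \emph{$\alpha$-good} if all its segments are.
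\end{definition}

\begin{proposition}\label{prop:strip}
The expected number of paths that are not $\alpha$-good is at most $2km\alpha N$.
\end{proposition}
\begin{proof}
Fix an elementary homotopy, put $D=|v|\ge2$, and let $e_\zeta$ be the local degree of $\varphi$ at $\zeta\in\mathcal{C}$. The Riemann--Hurwitz and adjunction formulas, together with \eqref{eq:balance}, give
\[
\sum_\zeta(e_\zeta-1)=\ell\Bigl(\sum_{j\ne i}|v_j|-k-1\Bigr)+2\ell D\le2k\ell D.
\]
Since $e_\zeta\le2(e_\zeta-1)$ at a ramification point,
\begin{equation}\label{eq:special}
\sum_{\zeta\text{ special}}e_\zeta\le4k\ell D+(2k+1)\ell\le6k\ell D.
\end{equation}
Multiplying $g_{i,v}$ by a uniformly random phase preserves its law, fixes the special points, and rotates their images under $\varphi$. So almost surely no image lies in $(0,\infty)$, and each image other than $0,\infty$ has argument in $(-\alpha,\alpha)$ with probability $\alpha/\pi$.

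Suppose that $\gamma$ is not $\alpha$-good, and let $\beta<\alpha$ be the largest number for which it is $\beta$-good. Only finitely many $s$ with $|\operatorname{Im}s|\le1$ have $e^s$ equal to the image of a special point. None of them is real, and $\varphi$ is a covering away from these images, so $\beta>0$. As $\varphi$ is a finite branched covering, $\gamma$ extends continuously to $|\operatorname{Im}s|\le\beta$. If it met no special point on the two boundary lines, then $\varphi$ would be locally invertible along them, and $\gamma$ would extend to a wider strip while still avoiding the special points. Hence $\gamma(s_0)=\zeta$ is special for some $s_0$ with $|\operatorname{Im}s_0|=\beta$. In particular $|\arg\varphi(\zeta)|<\alpha$.

The point $\zeta$ determines $s_0$, because $\beta<\pi$. On a small half-disc at $s_0$ inside the strip, exactly $e_\zeta$ branches of $\varphi^{-1}(e^s)$ tend to $\zeta$, and $\gamma$ is determined by its restriction to this half-disc. So at most $e_\zeta$ segments lead to a given $\zeta$. By \eqref{eq:special}, the expected number of segments that are not $\alpha$-good is at most $6k\ell D\alpha/\pi\le2k\alpha\cdot\ell D$.

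Here $\ell D$ is the number of segments of this elementary homotopy. The sum of these numbers over all elementary homotopies is at most $mN$.
\end{proof}

\section{Continuation procedure}\label{sec:continue}

Newton's method is only known to converge within distance $1/R$ of a path, so an Euler predictor could require very short steps. We use extrapolation of order $O(\log R)$ instead. Put $R_1\coloneqq\sqrt k\,e^{21}R^3$, and let $p$ be the least integer with
\[
2^{p/4}\ge2R(R_1+1).
\]
Then $p=O(k\Lambda)$. Given $0<\alpha\le1$, a segment is tracked as follows.

\begin{description}
\item[\textsc{Grid}] Put $h=\log(1+\alpha/(4p))$ and $s_j=-p\log8+jh$. Let $\Mu_j$, for all $j\le0$, be the given approximation to the initial point of the segment.
\item[\textsc{Predictor}] For $j=1,2,\dots$, put
\[
\widetilde\Mu_j\coloneqq\sum_{l=1}^p(-1)^{l+1}\binom pl\Mu_{j-l}.
\]
\item[\textsc{Corrector}] Obtain $\Mu_j$ from $\widetilde\Mu_j$ by two Newton steps at the parameter $s_j$.
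\item[\textsc{Stopping condition}] Return $\Mu_j$ as soon as $s_j\ge p\log8$.
\end{description}

A \emph{run} computes a start solution and applies this procedure to the successive segments of its path. It takes $O(mp^2/\alpha)$ Newton steps. A run that meets a singular Jacobian is abandoned.

\begin{lemma}\label{lem:track}
Assume the conclusions of Proposition~\ref{prop:newton}. On an $\alpha$-good path, a run returns a point within $4^{-p}$ of the endpoint. This remains true if an error of size at most $16^{-p}$ is made in the start solution and in each Newton step.
\end{lemma}
\begin{proof}
We show that an error of at most $4^{-p}/2$ at the beginning of a segment gives an error of at most $4^{-p}/2$ at its end. Write the segment as $\Lam(s)$. On the strip $|\operatorname{Im}s|<\alpha$, each coordinate of $\Lam$ is holomorphic and omits $0$ and $1$, and on the real axis it is bounded by $R$.

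Schottky's theorem, in the form due to Ahlfors \cite{Ahlfors}, states that a holomorphic function $\psi$ on the unit disc that omits $0$ and $1$ satisfies
\[
\log|\psi(x)|\le\frac{1+|x|}{1-|x|}\bigl(7+\max\{0,\log|\psi(0)|\}\bigr).
\]
Hence $\|\Lam(s)\|\le R_1$ for $|\operatorname{Im}s|\le\alpha/2$. By Cauchy's estimate, a $p$th finite difference of $\Lam$ with step $h$ on the real axis has norm at most
\[
h^p\,p!\,(2/\alpha)^pR_1\le(2hp/\alpha)^pR_1\le2^{-p}R_1.
\]

We claim that $\|\Mu_j-\Lam(s_j)\|\le4^{-p}$ for all $j$. For $j\le0$ we have $t\le8^{-p}$, so by Proposition~\ref{prop:newton}(a) the error is at most $4^{-p}/2+R\,8^{-p}\le4^{-p}$. For $j\ge1$, induction gives
\[
\|\widetilde\Mu_j-\Lam(s_j)\|\le2^{-p}R_1+2^p4^{-p}\le\frac{2^{-3p/4}}{2R}.
\]
By Proposition~\ref{prop:newton}(b), two Newton steps reduce this to at most $8^{-p}$, including the permitted errors. At the last grid point $1-t\le8^{-p}$, so the output is within $(1+R)8^{-p}\le4^{-p}/2$ of the end of the segment.
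\end{proof}

\begin{theorem}\label{thm:towers}
Given $B$-towers adapted to $(f_i,Y_i)$, $i=1,\dots,k$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}[\upshape (i)]
\item The endpoints of the $N$ paths form a faithful list for $Y$.
\item One run from a uniformly random start solution, with $O\bigl(k^5\Lambda^2\log^2(d)/\delta\bigr)$ Newton steps, returns the endpoint of its path to within $1/B$.
\item All $N$ endpoints are found to within $1/B$ with $O\bigl(Nk^5\Lambda^3\log^2(d)/\delta\bigr)$ Newton steps.
\end{enumerate}
If the towers are held by different processors, each Newton step in \textup{(ii)} needs $O(k^3\Lambda)$ bits of communication.
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:target}. Assume also the conclusions of Proposition~\ref{prop:newton}. For (ii), take $\alpha=\delta/(16km)$. By Proposition~\ref{prop:strip}, a random path is $\alpha$-good with probability at least $1-\delta/8$, and Lemma~\ref{lem:track} applies.

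For the communication bound, a coordinator sends the current point $\Mu$ to all processors. The $j$th processor returns the linearization of $F_j$ at $\Mu$, scaled to have a unit gradient. On a good path the points have norm at most $2R$, and the resulting matrix has an inverse of norm at most $R$. So rounding the $O(k^2)$ transmitted numbers to $O(p)$ bits produces an error of at most $16^{-p}$. The same holds for the start solution, since its scaled matrix is, up to phases of the rows, the scaled Jacobian at the beginning of the first segment.

For (iii), let $q(\gamma)$ be the least integer $q\ge0$ for which the path $\gamma$ is $2^{-q}$-good. Put $Q=\lceil\log_2(16kmN/\delta)\rceil=O(\Lambda)$. By Proposition~\ref{prop:strip}, all $q(\gamma)$ are at most $Q$ with probability at least $1-\delta/8$. In that case
\[
\sum_\gamma2^{q(\gamma)}\le N+\sum_{q<Q}2^{q+1}\,\#\{\gamma:q(\gamma)>q\}.
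\]
The right side has expectation at most $5kmNQ$, so it is at most $40kmNQ/\delta$ with probability at least $1-\delta/8$.

Since the numbers $q(\gamma)$ are unknown, we use the customary device of retracking paths that collide. A run \emph{at level $q$} uses $\alpha=2^{-q}$ and costs $2^q$ units, where a unit is $O(mp^2)$ Newton steps. Accept its output if the residual for the target system is at most $2^{-p}$. The target system is the end of the last elementary homotopy, so Proposition~\ref{prop:newton} applies to it. Its zeros are at least $1/R$ apart by (b). An accepted output is within $R\,2^{-p}\le1/(8R)$ of one of them by (c). We can therefore tell when two accepted outputs \emph{collide}, that is, approximate the same zero. A run of $\gamma$ at a level $q\ge q(\gamma)$ is accepted and approximates the correct zero.

Run every path at level $0$. While some current output is rejected, rerun that path one level higher. While two current outputs collide, do the same for the path of lower level, breaking ties arbitrarily. On termination all $N$ zeros have been found.

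Runs at levels $q\le q(\gamma)$ cost at most $2\sum_\gamma2^{q(\gamma)}$ units. A run of $\gamma$ at a level $q>q(\gamma)$ is caused by a collision with a wrong output of another path $\gamma'$, obtained at a level $q'$ with $q-1\le q'<q(\gamma')$. That output approximates only one zero. So it causes such runs for only one path $\gamma$, and they cost at most $2^{q'+2}$ units in all. The total is $O(\sum_\gamma2^{q(\gamma)})$ units, that is, $O(Nkm^2p^2Q/\delta)$ Newton steps.

The excluded events have total probability at most $3\delta/4$.
\end{proof}

In the applications, $Y$ is $E_{\eps/2}$ or $\Sigma_{\eps/2}$, and we enlarge $B$ so that $B\ge2/\eps$. A faithful list for $Y$ is also faithful for the larger set $E_\eps$ or $\Sigma_\eps$. Moving an entry by at most $\eps/2$ keeps it in the same component of the larger set. Since the start solution is chosen independently of the forms, Theorem~\ref{thm:towers}(ii) then samples the larger set up to $\delta$, and (iii) gives a faithful list for it. It remains to construct towers, and we write $\eps$ for $\eps/2$ in doing so.

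\section{Complexity results I: Arbitrary MEPs}\label{sec:general}

\begin{theorem}\label{thm:universal}
Let $f\ne0$ be any form of degree $d\ge1$, and let $Y$ be the closed $\eps$-neighborhood of its zero set. There is a $B$-tower adapted to $(cf,Y)$, for some scalar $c>0$, with $\log B=O(k\log(kd/\eps))$. For fixed $k$ it can be computed from the coefficients of $f$ in $\poly(d,\log(1/\eps))$ operations.
\end{theorem}

We want kernels of degree $D$ that behave like $|f|^{2D/d}$. We first smooth this function slightly. Put $\eta=\eps/d$ and
\[
W(z)\coloneqq\max_{\|y\|\le\eta\|z\|}|f(z+y)|^{1/d}=\max_{\|T\|\le\eta}|f(z+Tz)|^{1/d},
\]
where $T$ ranges over $(k+1)\times(k+1)$ matrices. The function $W$ is continuous, is positive away from $0$, and satisfies $W(xz)=|x|W(z)$ for $x\in\C$. By the second expression, $\log W$ is plurisubharmonic.

When the radius of a ball is multiplied by $x\ge1$, the maximum of $|f|$ on it grows by a factor of at most $x^d$. This is Bernstein's lemma, applied to each line through the center. For $z\in\Sp$, the ball of radius $\eta\|w\|$ about $w$ lies in the ball of radius $\eta+2\|w-z\|$ about $z$. Hence
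\begin{equation}\label{eq:lip}
W(w)\le\bigl(1+2\|w-z\|/\eta\bigr)W(z)\qquad(z\in\Sp,\ w\in\C^{k+1}).
\end{equation}
If $z\in\Sp$ is outside $Y$, then $f$ has no zero within Euclidean distance $\eps$ of $z$. Factoring $f$ on each line through $z$ gives
\begin{equation}\label{eq:outside}
W(z)^d\le(1+\eta/\eps)^d|f(z)|\le e|f(z)|\qquad(z\notin Y).
\end{equation}
We scale $f$ so that $1/2\le W(1,0,\dots,0)\le1$. Then $\eta/10\le W\le5/\eta$ on $\Sp$, by \eqref{eq:lip}.

\begin{lemma}\label{lem:peak}
Let $0\le D\le d$ and $z\in\Sp$. There is a form $P$ of degree $D$ with $|P|\le W^D$ everywhere and $|P(z)|\ge W(z)^D/B_1$, where $B_1^2=e^2(k+1)!\,(4d/\eta)^{2k+2}$.
\end{lemma}
\begin{proof}
We use the Ohsawa--Takegoshi theorem \cite{OT} with the constant of B{\l}ocki \cite{Blocki}, in the following case. Let $\Omega$ be the unit ball of $\C^j$, let $\Omega'$ be its intersection with a coordinate hyperplane, and let $\phi$ be plurisubharmonic on $\Omega$. Then a holomorphic function $\psi$ on $\Omega'$ with $\int_{\Omega'}|\psi|^2e^{-\phi}<\infty$ has a holomorphic extension $\Psi$ with
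\[
\int_\Omega|\Psi|^2e^{-\phi}\le\pi\int_{\Omega'}|\psi|^2e^{-\phi}.
\]

Take $\phi=2D\log W$. On the unit disc of the line $\C z$, the function $xz\mapsto x^D$ has weighted square integral $\pi W(z)^{-2D}$. Extending it $k$ times gives a function $\Psi$ on the unit ball of $\C^{k+1}$. Let $P$ be the homogeneous part of $\Psi$ of degree $D$. Then $P(z)=1$. The weight is invariant under multiplication by phases, so homogeneous parts are orthogonal, and
\[
\int_{\|y\|<1}|P|^2W^{-2D}\le\pi^{k+1}W(z)^{-2D}.
\]
The integrand is homogeneous of degree $0$, so its integral over $\|y\|<2$ is $2^{2k+2}$ times as large.

Let $w\in\Sp$ and $r=\eta/(2d)$. On the ball of radius $r$ about $w$ we have $W^{2D}\le e^2W(w)^{2D}$, by \eqref{eq:lip}. This ball has volume $\pi^{k+1}r^{2k+2}/(k+1)!$. The mean value inequality for $|P|^2$ now gives
\[
|P(w)|^2W(w)^{-2D}\le e^2(k+1)!\,(2/r)^{2k+2}W(z)^{-2D}=B_1^2W(z)^{-2D}.
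\]
Multiply $P$ by $W(z)^D/B_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $0\le D<d$ and put $\nu=\binom{D+k}{k}$. For a form $P$ of degree $D$, write $[P](z)\coloneqq|P(z)|/W(z)^D$ and $\|P\|_W\coloneqq\max_\Sp[P]$. For points $z^1,\dots,z^\nu\in\Sp$, let $V$ be the absolute value of the determinant of the monomials of degree $D$ at these points, divided by $\prod_aW(z^a)^D$. If $V\ne0$, there is a basis $P_1,\dots,P_\nu$ with $P_a(z^{a'})=0$ for $a'\ne a$. Replacing $z^a$ by $w$ multiplies $V$ by $[P_a](w)/[P_a](z^a)$. Hence there are points such that
\begin{equation}\label{eq:fekete}
[P_a](z^a)\ge\|P_a\|_W/8\qquad\text{for all }a;
\end{equation}
any maximizer of $V$ will do. Scale the basis so that $1/2\le\|P_a\|_W\le1$, and put $T_D\coloneqq\sum_a|P_a|^2$.

Clearly $T_D\le\nu W^{2D}$. The form $P$ of Lemma~\ref{lem:peak} equals $\sum_ac_aP_a$ with $|c_a|=|P(z^a)/P_a(z^a)|\le16$. So $|P|^2\le256\nu T_D$, and therefore
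\[
\frac{W^{2D}}{256\nu B_1^2}\le T_D\le\nu W^{2D}.
\]

Define $K_v(z)\coloneqq\|z\|^2T_{|v|-1}(z)$. Since $\eta/10\le W\le5/\eta$ on $\Sp$, we have
\[
B_2^{-1}W^{2|v|}\le K_v\le B_2W^{2|v|},\qquad\log B_2=O(k\log(kd/\eps)).
\]
This gives \eqref{eq:ratio} with constant $B_2^3$. Definition~\ref{def:regular}(a) follows from \eqref{eq:lip}, and (b) holds with $K^\flat=0$. The tower is adapted by $|f|\le W^d$ and \eqref{eq:outside}. We may take $B=\max\{e^2B_2^3,\,2d/\eta\}$.

It remains to compute points satisfying \eqref{eq:fekete} when $k$ is fixed. Consider the assertion that $[P](z)\ge x$ for some $z\in\Sp$ in a given box. It says that for some such $z$,
\[
|P(z)|^{2d}\ge x^{2d}|f(z+y)|^{2D}\qquad\text{for all }\|y\|\le\eta.
\]
This is a sentence in $4k+4$ real variables with polynomials of degree $O(d^2)$. Sentences with a fixed number of variables are decided in a polynomial number of operations \cite{Renegar}. By \eqref{eq:lip} and Cauchy's estimates, $[P]$ is Lipschitz on $\Sp$ with constant $O(d/\eta)\|P\|_W$. So bisection, first in $x$ and then in the box, finds $\|P\|_W$ to within one percent, together with a point $w$ where $[P](w)\ge0.9\|P\|_W$. Values of $W^D$, and the scaling of $f$, are found in the same way.

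For $D=0$ any point will do. For $D\ge1$, start from the normalizations of the nonnegative integer vectors with coordinate sum $D$. Before normalization their determinant is a nonzero integer, so $\log(\max V/V)$ is $\poly(d,\log(1/\eps))$. Replace $z^a$ by the point $w$ found for $P_a$ whenever the computed ratio $[P_a](w)/[P_a](z^a)$ exceeds $4$. Each exchange at least doubles $V$. The process therefore stops after polynomially many exchanges, and then \eqref{eq:fekete} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f_i$ be the homogenization of $\det H_i$ of degree $d_i$. For fixed $k$, its coefficients are found by interpolation in $\poly(n)$ operations. Apply Theorem~\ref{thm:universal} to each $f_i$ separately, and then Theorem~\ref{thm:towers} with $d=n$ and $\Lambda=O(kL)$.
\end{proof}

The eigenvalue in Theorem~\ref{thm:main}(iii) is random. Asking for one in a prescribed region is exponentially more expensive.

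\begin{example}[Eigenvalues in a prescribed ball]\label{eg:disj}
Let two processors hold nonempty sets $X_1,X_2\subseteq\{1,\dots,n\}$, and put
\[
H_1(\Lam)=\operatorname{diag}\Bigl(\frac an-\lambda_1\Bigr)_{a\in X_1},\qquad
H_2(\Lam)=\operatorname{diag}\Bigl(\frac{a'}n-\lambda_1-\frac{\lambda_2}{4n}\Bigr)_{a'\in X_2}.
\]
The eigenvalues are $(a/n,\,4(a'-a))$. If the sets meet, the ball $\|\Lam\|\le2$ contains an eigenvalue. If they are disjoint, it misses $E_\eps$ once $\eps$ is below a constant multiple of $1/n$. Set disjointness requires $\Omega(n)$ bits, even with randomization \cite{KS}, and so does distinguishing these two cases.
\end{example}

\section{Complexity results II: Banded MEPs}\label{sec:band}

For banded matrices, the principal submatrices provide an explicit tower.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
\emph{The tower.} Fix $i$, drop it from the notation, and scale so that $\sum_j\|A_j\|_F^2=1$. Then $((k+1)n)^{-1/2}\le\|H\|\le1$. Let $\Hh_v$ be the principal submatrix of $\Hh$ indexed by the block $v$, with singular values $\sigma_l$. Put $\eta=\eps/(n\sqrt{k+1})$ and
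\[
K_v(z)\coloneqq\det\bigl(\Hh_v(z)^*\Hh_v(z)+\eta^2\|z\|^2I\bigr)=\prod\nolimits_l\bigl(\sigma_l^2+\eta^2\|z\|^2\bigr).
\]
The coefficient of $(\eta\|z\|)^{2j}$ is the sum of the squared moduli of the minors of $\Hh_v$ of size $|v|-j$. So $K_v$ is a kernel, and it splits as in Definition~\ref{def:regular}(b) with $K^\flat=|\det\Hh_v|^2$. On $\Sp$ we have $K^\flat/K_v\le1/(1+\eta^2)$, so $K^\sharp\ge\eta^2K_v/2$.

Each $(\sigma_l^2+\eta^2\|z\|^2)^{1/2}$ is $2$-Lipschitz in $z$ and is at least $\eta$ on $\Sp$. Thus $K_v(w)\le e^2K_v(z)$ for $z\in\Sp$ and $\|w-z\|\le\eta/(2n)$, which gives Definition~\ref{def:regular}(a).

The matrices $\Hh_v$ and $\Hh_{v^-}\oplus\Hh_{v^+}$ differ by a matrix of rank at most $2b$. Their singular values therefore interlace with a shift of $2b$. On $\Sp$ all factors lie in $[\eta^2,2]$, so \eqref{eq:ratio} holds with constant $(2/\eta^2)^{2b}$.

Finally, let $f=\det\Hh$ and let $K$ be the top kernel. Then $|f|^2\le K$. If $z\in\Sp$ and $\smin(\Hh(z))>\eps\|H\|$, then every $\sigma_l^2$ exceeds $n\eta^2$, so $K(z)\le e|f(z)|^2$. We have obtained $B$-towers with $\log B=O(bL)$, adapted to sets whose intersection is $\Sigma_\eps$. By Theorem~\ref{thm:towers}, one run takes $\poly(k,b,L,1/\delta)$ Newton steps.

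\emph{The cost of a step.} A Newton step needs the values and gradients of $k+2$ Gaussian forms at one point. We never draw the coefficients of these forms. Instead, we draw each requested value and gradient from its conditional law, given the earlier answers for the same form. Each query point is determined by earlier answers, so this conditional law is the usual Gaussian one, and the simulation is exact. It requires linear algebra on a covariance matrix of size $\poly(k,b,L,1/\delta)$. The entries of that matrix are values of
\[
K_v(z,w)=\det\bigl(\Hh_v(w)^*\Hh_v(z)+\eta^2(w^*z)I\bigr)
\]
and of its derivatives of order at most two in $(z,\overline w)$. For the top block we also need $\det\Hh$ and its gradient.

These are determinants of bandwidth at most $2b$. Their derivatives are obtained by restricting to $O(k^2)$ lines and performing banded elimination over $\C[x]/(x^3)$. In each column we pivot on an entry of least order in $x$, which divides the other entries. Each elimination takes $O(nb^2)$ operations, so the total cost is $n\cdot\poly(k,b,L,1/\delta)$.

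\emph{Eigenvectors.} Run the above with $\delta/2$ in place of $\delta$ and $\eps'=\eps\sqrt{\delta/(2kn)}$ in place of $\eps$. The output $z$ also samples $\Sigma_\eps$ up to $\delta$. If $\Hh_i(z)$ is singular, take a null vector. Otherwise normalize $\Hh_i(z)^{-1}y$, where $y$ is a uniformly random unit vector. With probability at least $1-\delta/(2k)$, the component of $y$ along a least left singular vector has squared modulus at least $\delta/(2kn)$. If $z\in\Sigma_{\eps'}$, this gives $\|\Hh_i(z)\xv_i\|\le\eps\|H_i\|$.
\end{proof}

\section{Complexity results III: Randomly generated MEPs}\label{sec:gauss}

The determinant of a Gaussian pencil has nearly constant size away from its zeros, so the simplest tower is adapted to it.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix $i$ and put $d=n_i$ and $f=\det\Hh_i$. Almost surely $d_i=d$. Define $K_v(z)\coloneqq c_v\|z\|^{2|v|}$, where $c_v=d!$ if $1\in v$ and $c_v=1$ otherwise. These kernels satisfy $K_v=K_{v^-}K_{v^+}$ and form a $B$-tower for every $B\ge\max\{d,e^2\}$. We show that, with probability at least $1-\delta/k$, the tower is adapted to $f$ and the $\eps$-neighborhood of $Z_i$, with $\log B=O(kL)$.

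For $z\in\Sp$, the matrix $\Hh_i(z)$ has independent standard complex Gaussian entries. By Gram--Schmidt orthogonalization, $|f(z)|^2$ is a product of independent Gamma variables with shapes $1,\dots,d$. Using the log-convexity of $\Gamma$, we get
\[
\E|f(z)|^2=d!,\qquad\E|f(z)|^{-1}=\prod_{j=1}^d\frac{\Gamma(j-\frac12)}{\Gamma(j)}\le\sqrt{\frac{\pi d}{d!}}.
\]
For any form of degree $d$, the maximum of $|f|^2$ on $\Sp$ is at most $\binom{d+k}{k}$ times its mean. Hence $|f|^2\le2k(d+1)^kd!/\delta$ on $\Sp$ with probability at least $1-\delta/(2k)$.

For the lower bound, choose $\nu\le(cd/\eps)^{2k+2}$ points of $\Sp$, with $c$ absolute, such that every point of $\Sp$ is within Euclidean distance $\eps/d$ of one of them. By Markov's inequality, with probability at least $1-\delta/(2k)$,
\[
|f(w)|\ge\frac{\delta\sqrt{d!}}{2k\nu\sqrt{\pi d}}
\]
at all these points $w$. If $\dist(z,Z_i)>\eps$ and $w$ is the nearest of them, then $|f(z)|\ge|f(w)|/e$ by \eqref{eq:outside}. This proves that the tower is adapted.

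Now apply Theorem~\ref{thm:towers} with $\Lambda=O(kL)$. The Gaussian forms are simulated as in Section~\ref{sec:band}. Their covariances $c_v(w^*z)^{|v|}$ are computed by repeated squaring, once the factorials are known. The input enters only through the top forms $\xi_if_i+\sqrt\tau\,G_i$, so each Newton step evaluates each determinant and its gradient at most once.
\end{proof}

As in Section~\ref{sec:band}, one further linear solve with each $\Hh_i(z)$ gives the eigenvector.

\section{Conclusions}

Once each equation of an MEP has supplied a tower, a random eigenvalue is reached in polylogarithmically many Newton steps, and with polylogarithmic communication. Two facts account for this: (a) a merge of balanced degrees has $O(k)$ branch points per path, and (b) a tower confines each merge to a short range of the logarithmic path parameter. Every hypersurface has a tower. Banded and Gaussian pencils have towers that are cheap to evaluate.

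These are results in exact arithmetic. We have not optimized the exponents or implemented the method. Eigenvalues at infinity are sampled along with the finite ones; in Theorem~\ref{thm:band}, unlike Theorem~\ref{thm:main}, they include those created by dimension deficiency. The main question left open is whether, for an arbitrary dense MEP, the preprocessing can be replaced by polylogarithmically many matrix factorizations.

\end{document}
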